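# Density estimation of Lévy measures for discretely observed jump-diffusions with rough coefficients

Claude

*Autonomous unpublished manuscript*

We estimate an integrable Lévy density of Hölder smoothness $r$ from a $d$-dimensional jump-diffusion observed with step $h\to0$ up to time $T\to\infty$. The drift and the diffusion coefficient are unknown, possibly degenerate and time-dependent, and have integer smoothness $s\ge1$, where $s=1$ means Lipschitz. The jump coefficient is known, invertible and of smoothness $r+1$. We impose growth and moment conditions, but no ergodicity. Shimizu (2006) obtained the continuous-observation MSE rate $T^{-2r/(2r+d)}$ under $Th^\nu=O(1)$ with an exponent $\nu<1/2$. We show that a kernel estimator built from increments over several steps attains this rate for every $\nu<(2r+d)\min\{1/2,(s+1)/(r+2)\}$. The rate cannot be attained in the minimax sense if $Th^{r+d/2}\to\infty$, so the exponent is exact when $r\le 2s$. For $r>2s+1$, an example with time-dependent drift shows that the critical exponent can be strictly smaller than $r+d/2$.

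*Key words and phrases:* Discrete observations, extrapolation, jump-diffusion, kernel density estimation, Lévy density, minimax rate, sampling design.

## 1. Introduction

Let $X$ be a non-exploding $d$-dimensional solution of

$$
dX_t=a(t,X_t)\,dt+b(t,X_t)\,dW_t+\int_{\mathbb R^d}c(X_{t-},z)\,p(dt,dz),\qquad X_0=x_0. \tag{1.1}
$$

Here $W$ is a finite-dimensional Brownian motion and $p$ is a Poisson random measure with intensity $f(z)\,dz\,dt$, both relative to a filtration $(\mathcal F_t)$, and $\lambda=\int f<\infty$. The function $c$ is known, while $a$, $b$ and $f$ are not. We observe $X$ at the times $ih_n$, $0\le i\le n$, where $h_n\to0$ and $T_n=nh_n\to\infty$. The question is how slowly $h_n$ may decrease if $f$ is to be estimated as accurately as from the whole path.

Shimizu (2006, Theorem 3.2) applied a kernel to the large increments of $X$. For Lipschitz $a,b$ and $f$ of smoothness $r$, he proved that the MSE has the continuous-observation order $T_n^{-2r/(2r+d)}$, uniformly in $z$. Among his conditions is

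$$
T_nh_n^\nu=O(1) \tag{1.2}
$$

for some $\nu<(2r+d)/\{2(2r+d+1)\}$, a number below $1/2$.

Much coarser designs are known to suffice for Lévy processes. Duval (2013) allows any polynomial design for a compound Poisson process. A Brownian part is treated by Comte and Genon-Catalot (2011), Duval and Mariucci (2021) and Steffen (2023), among others. These arguments rest on independent and stationary increments.

For state-dependent coefficients, the closest later work that we know is Ueltzhöfer (2013). He estimates the Lévy kernel of a recurrent Markov process off the origin, allows infinite activity, and needs no smoothness of $a$ and $b$. His sampling conditions make the first-order discretization error, which is $h_n/\delta_n^2$ for a bandwidth $\delta_n$, negligible against the stochastic error. In the present problem, that requirement corresponds to $\nu<(2r+d)/(r+2)$.

We remove the discretization error beyond the first order. Suppose that $a,b$ have smoothness $s$, that $c$ is invertible and of smoothness $r+1$, and that the growth and moment conditions of Section 2 hold. Then Shimizu's risk bound holds for our estimator under (1.2) with any

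$$
\nu<\nu^*:=(2r+d)\min\Big\{\frac12,\ \frac{s+1}{r+2}\Big\}. \tag{1.3}
$$

No exponent above $r+d/2$ is possible, even for an Ornstein–Uhlenbeck process with known coefficients. Thus unknown state-dependent coefficients cost nothing in the exponent once they are *half as smooth* as $f$. In particular, Lipschitz coefficients suffice for $r\le2$. The factor one half cannot be improved in the model (1.1): if $s<(r-1)/2$, a time-dependent drift can force a strictly smaller exponent. For $r>2s$ our upper and lower bounds do not meet.

The estimator combines increments over $1,\dots,M$ steps with finite-difference weights. Such weights were used for the drift and volatility by Stanton (1997) and Fan and Zhang (2003). Bull (2016) cancels bias across time scales when estimating jump activity. In place of a threshold we use a one-sided kernel; kernels of this kind are used at the origin by Figueroa-López, Li and Nisen (2020).

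The difficulty is that the usual justification of extrapolation needs high powers of the generator, which do not exist for rough coefficients. We split the path at its last jump. After that jump, we approximate both the forward and the backward equation, so that the error is a product of two residuals. This is the principle of adjoint error correction in numerical analysis; see Pierce and Giles (2000). Before the jump, we obtain the same gain by averaging over the past, using a commutator expansion and Brownian scaling.

Section 2 lists the assumptions, Section 3 states the results, and Section 4 records what remains open. The proofs are in Section 5, and the short-time estimates behind them are in Appendix A.

## 2. Notations and assumptions

Write $t_i=ih_n$. For $\gamma=k+l$ with an integer $k\ge0$ and $0<l\le1$, let $C^\gamma$ be the space of functions whose derivatives up to order $k$ are bounded and whose derivatives of order $k$ are $l$-Hölder. Thus $C^1$ consists of the bounded Lipschitz functions. We fix $r=m+l>0$, decomposed in this way, and an integer $s\ge1$. We assume the following for some constant $L$.

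**A 1.** $f\in C^r$, and $\int(1+|z|)^kf(z)\,dz<\infty$ for every $k$. We write $\ell$ for a common Hölder constant of the derivatives of $f$ of order $m$.

**A 2.** For every $\rho\ge1$, the $C^s$ norms of $a$ and $b$ on $\mathbb R\times\{|x|\le\rho\}$ are at most $L\rho^L$.

**A 3.** $c(x,0)=0$, and $c(x,\cdot)$ is a bijection of $\mathbb R^d$ with inverse $c^{-1}(x,\cdot)$. For every $\rho\ge1$, the $C^{r+1}$ norms of $c$ and $c^{-1}$ on $\{|x|\le\rho\}\times\{|z|\le\rho\}$ are at most $L\rho^L$.

**A 4.** Either $\sup_tE|X_t|^k<\infty$ for every $k$, or the bounds in A 2 and A 3 hold with $\{|x|\le\rho\}$ replaced by $\mathbb R^d$.

A *class* is a set of models that share the same $c$ and the same bounds in A 1–A 4.

*Remark 2.1.* Shimizu (2006) takes $f\in C^r$ integrable, $a,b$ time-independent and Lipschitz, and all moments of $X$ bounded. On $c$ he assumes that

$$
|c(x,z)-c(y,z)|\le\varpi(z)|x-y|,\qquad c_0|z|\le|c(x,z)|\le\varpi(z)(1+|x|),\qquad \int\varpi^2f<\infty,
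$$

and that $c^{-1}(x,\cdot)$ has a bounded derivative.

These conditions imply A 1, A 2 with $s=1$, and A 4. To obtain the moments of $f$, take $t$ small and condition on a single jump in $[0,t]$, with mark $Z$. Then $|X_t|\ge c_0|Z|/2-C$ with probability at least $1/4$.

The only additional requirement is therefore A 3, on the known function $c$. It holds for $c(x,z)=z$, as in all of Shimizu's examples. His equation has compensated jumps, but the compensator can be moved into $a$. This preserves A 2 for $s\le r+1$, and larger $s$ does not change $\nu^*$.

## 3. The density estimation and optimal rate

### 3.1. Continuously observed case

Let $K$ be a smooth function with compact support in $\{u:u_1\ge1\}$, such that $\int K=1$ and $\int u^\alpha K(u)\,du=0$ for $1\le|\alpha|\le m$. A bump function times a suitable polynomial will do. For a bandwidth $\delta\in(0,1]$, put

$$
K_z(u)=\delta^{-d}K\big(\pm(u-z)/\delta\big),
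$$

with the plus sign if $z_1\ge0$ and the minus sign otherwise. Then $K_z(u)=0$ for $|u|<\delta$, whatever $z$ is.

A continuous record reveals $p$ and allows the estimator

$$
f_T(z)=\frac1T\int_0^T\!\!\int K_z(u)\,p(dt,du).
$$

Its mean is $\int K_zf$ and its variance is $T^{-1}\int K_z^2f$. With $\eta=\delta T^{1/(2r+d)}$, Taylor's formula gives the bound of Shimizu (2006, Theorem 3.1):

$$
\sup_zT^{2r/(2r+d)}E|f_T(z)-f(z)|^2\le D(\eta,f,K), \tag{3.1}
$$

$$
D(\eta,f,K)=\eta^{2r}\Big(\sum_{|\alpha|=m}\frac{\ell}{\alpha!}\int|u|^l|u^\alpha K(u)|\,du\Big)^2+\eta^{-d}\|f\|_\infty\int K^2 .
$$

### 3.2. Discretely observed case

Fix an integer $M\ge1$ and put $w_k=\frac{(-1)^{k-1}}{k}\binom Mk$. If $\pi$ is a polynomial of degree at most $M$ with $\pi(0)=0$, then the $M$th difference of $\pi(t)/t$ vanishes. Hence

$$
\sum_{k=1}^Mw_k\pi(kh)=h\pi'(0),\qquad\text{and in particular}\quad\sum_{k=1}^Mkw_k=1. \tag{3.2}
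$$

With $n'=n-M+1$ and bandwidth $\delta_n$, define

$$
\hat f_n(z)=\frac1{n'h_n}\sum_{i=0}^{n'-1}\sum_{k=1}^Mw_kK_z(Z_{i,k}),\qquad Z_{i,k}=c^{-1}(X_{t_i},X_{t_{i+k}}-X_{t_i}).
$$

This involves no estimate of $a$ or $b$. The following is our main result.

**THEOREM 3.1.** *Assume A 1–A 4, and let $0<\nu<\nu^*$, with $\nu^*$ as in (1.3). There is $M_0=M_0(\nu,r,s,d)$ such that the following holds for each $M\ge M_0$. If $\delta_n\le1$ and $h_n^\nu=O(\delta_n^{2r+d})$, then, uniformly over any class,*

$$
\sup_{z\in\mathbb R^d}E|\hat f_n(z)-f_{T_n}(z)|^2=o\Big(\delta_n^{2r}+\frac1{T_n\delta_n^d}\Big). \tag{3.3}
$$

*In particular:*

*(i) If $T_nh_n^\nu=O(1)$ and $\delta_nT_n^{1/(2r+d)}\to\eta>0$, then*

$$
\limsup_{n\to\infty}\sup_{z\in\mathbb R^d}T_n^{2r/(2r+d)}E|\hat f_n(z)-f(z)|^2\le D(\eta,f,K). \tag{3.4}
$$

*(ii) For any design with $h_n\to0$ and $T_n\to\infty$, the choice $\delta_n=(T_n^{-1}+h_n^\nu)^{1/(2r+d)}$ gives $\sup_zE|\hat f_n(z)-f(z)|^2=O(\delta_n^{2r})$.*

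*Remark 3.1.* Fan and Zhang (2003) found that higher-order differences inflate the variance of drift and volatility estimators almost exponentially in $M$. The constant in (3.4) does not depend on $M$. The reason is that a jump enters exactly $k$ increments of span $k$, and $\sum kw_k=1$.

*Remark 3.2.* The one-sided support serves only to make $K_z$ vanish on $\{|u|<\delta_n\}$. For $z$ bounded away from the origin and $\delta_n\to0$, any smooth compactly supported kernel with the stated moments may be used.

If $c$ lacks the smoothness in A 3, an elementary argument still enlarges Shimizu's range.

**PROPOSITION 3.1.** *Assume the conditions of Remark 2.1 in place of A 1–A 4, with $c^{-1}(x,\cdot)$ Lipschitz uniformly in $x$. Let $M=1$ and $\delta_nT_n^{1/(2r+d)}\to\eta>0$. Then (3.4) holds if $T_nh_n^{(2r+d)/(2r+d+2)}\to0$.*

### 3.3. Limits on the design

For a class $\mathcal C$, put $\mathcal R_n(z,\mathcal C)=\inf_{\tilde f}\sup_{\mathcal C}E|\tilde f-f(z)|^2$. The infimum is over all estimators based on $(X_{t_i})_{i\le n}$.

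**THEOREM 3.2.** *We have $T_n^{2r/(2r+d)}\mathcal R_n(z,\mathcal C)\to\infty$ in each of the following cases.*

*(i) $T_nh_n^{r+d/2}\to\infty$ and $z\in\mathbb R^d$ is arbitrary. The class consists of the models with $a(t,x)=-x$, $b=I$, $c(x,u)=u$, $x_0=0$, $\|f\|_{C^r}\le1$ and $f$ supported in $\{|u-z|\le1\}$.*

*(ii) $r>2s+1$ and $T_nh_n^{(2r+d)(s+1)/(r+1)}\to\infty$. Here $z=(1,0,\dots,0)$, and $\mathcal C$ is the class constructed in Section 5.3, which has $b=0$, a $C^\infty$ jump coefficient and time-dependent drifts.*

Part (i) reflects the familiar cost of Gaussian deconvolution; compare Fan (1991) and Gugushvili (2009). Part (ii) is caused by the roughness of the drift alone.

For $d=1$, the limiting values of $\nu$ in (1.2) compare as follows.

| $(r,s)$ | Shimizu (2006) | Theorem 3.1 | Ceiling from Theorem 3.2 |
|---|---|---|---|
| $(1,1)$ | $3/8$ | $3/2$ | $3/2$ |
| $(2,1)$ | $5/12$ | $5/2$ | $5/2$ |
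| $(4,2)$ | $9/20$ | $9/2$ | $9/2$ |
| $(4,1)$ | $9/20$ | $3$ | $18/5$ |

In the second row, the required number of observations falls from more than $T^{17/5}$ to any power above $T^{7/5}$.

## 4. Conclusion

Under A 1–A 4, the critical exponent in (1.2) is $r+d/2$ when $r\le2s$. When $r>2s$, its worst-case value over classes lies between

$$
(2r+d)\frac{s+1}{r+2}\qquad\text{and}\qquad(2r+d)\min\Big\{\frac12,\frac{s+1}{r+1}\Big\}.
$$

We have not closed this gap, and we do not treat the endpoint $\nu=\nu^*$. The example in Theorem 3.2(ii) uses time dependence, so we do not know whether a similar loss occurs for time-homogeneous coefficients.

The results are asymptotic, and the order $M_0$ given by our proof grows as $\nu$ approaches $\nu^*$. We do not study the choice of $M$ in finite samples, adaptation to $r$, or infinite Lévy measures.

## 5. Proofs

We drop the index $n$ from $h$, $T$ and $\delta$.

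### 5.1. The proof of Theorem 3.1

Put $\kappa=\nu/(2r+d)$, so that $h^\kappa=O(\delta)$. By (1.3), we can choose $\theta<1/2$ with $\theta>\kappa$ and $(2s+2)\theta>(r+2)\kappa$. Set

$$
\varepsilon=h^\theta,\qquad\beta=\varepsilon^r+\varepsilon^{2s+2}\delta^{-2}.
$$

For large $n$ we have $\sqrt h\le\varepsilon\le\delta$, and

$$
\beta/\delta^r,\quad h/\delta^2\quad\text{and}\quad\varepsilon\quad\text{are at most a fixed positive power of }h. \tag{5.1}
$$

Define

$$
\xi_i=\sum_{k=1}^Mw_k\Big\{K_z(Z_{i,k})-\int_{(t_i,t_{i+k}]}\int K_z(u)\,p(dt,du)\Big\}.
$$

For $B\ge1$, call a model *$B$-bounded* if the following hold:

- $\|a\|_{C^s}$, $\|b\|_{C^s}$ and $\|f\|_{C^r}$ are at most $B$;
- $f$ is supported in $\{|z|\le B\}$;
- $c$ is as in A 3, and the $C^{r+1}$ norms of $c$ and $c^{-1}$ on $\mathbb R^d\times\{|z|\le\rho\}$ are at most $B\rho^L$ for all $\rho\ge1$.

We write $\lesssim$ for an inequality up to a factor $CB^C$, where $C$ depends only on $\theta,r,s,L,K,M$ and the dimensions. The following estimates are proved in Appendix A.

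**PROPOSITION 5.1.** *There is $M_0=M_0(\theta,r,s,d)$ with the following property. For $M\ge M_0$ and $B\ge1$, there is $\sigma\in(0,B^{-2}]$ with $1/\sigma\lesssim1$ such that, if $Mh\le\sigma$, every $B$-bounded model satisfies*

$$
E[\xi_i^2\mid\mathcal F_{t_i}]\lesssim h^2\delta^{-d-2}, \tag{5.2}
$$

$$
|E[\xi_i\mid\mathcal F_{t_i}]|\lesssim h(\beta+\varepsilon^{s+2}), \tag{5.3}
$$

$$
|E[\xi_i\mid\mathcal F_{t_i-\sigma}]|\lesssim h\beta\qquad(t_i\ge\sigma). \tag{5.4}
$$

*The bounds are uniform in $z$, $i$ and the state at the conditioning time.*

*Localization.* Let $\rho=h^{-\iota}$, where $\iota>0$ is chosen last. Let $\chi$ be a smooth cut-off with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. Replace $f$ by $f\chi(\cdot/\rho)$. Under the first alternative of A 4, also replace the argument $x$ of $a,b,c$ by $x\chi(x/\rho)$. The new model is $B$-bounded with $B=C\rho^C$, and $Mh\le\sigma$ for small $\iota$ and large $n$.

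For each $i$, start the new equation at time $(t_i-\sigma)^+$ from the current value of $X$. Drive it by $W$ and by the measure obtained from $p$ by keeping each atom $(t,u)$ with probability $\chi(u/\rho)$. The coin tosses are added to the filtration. Let $\xi_i'$ be the resulting version of $\xi_i$.

We have $\xi_i'=\xi_i$ unless, within a time interval of length at most two, some mark exceeds $\rho$ in norm or, under the first alternative, $|X|$ exceeds $\rho$. Under that alternative, polynomial growth, A 1 and the moment inequalities for stochastic integrals give $\sup_tE\sup_{[t,t+2]}|X|^k<\infty$ for all $k$. Hence $P(\xi_i'\ne\xi_i)=O(h^k)$ for every $k$.

Both variables have fourth moments $O(\delta^{-4d})=O(h^{-2d})$. Therefore $E|\xi_i-\xi_i'|^2=O(h^k)$ for every $k$, uniformly in $i$ and $z$.

*Summation.* Put $\mu_i=E[\xi_i'\mid\mathcal F_{t_i}]$, and for $t_i\ge\sigma$ put $\bar\mu_i=E[\xi_i'\mid\mathcal F_{t_i-\sigma}]$. The variables $\xi_i'-\mu_i$ are orthogonal when their indices differ by at least $M$. The variables $\mu_i-\bar\mu_i$ are orthogonal when their times differ by at least $\sigma$.

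Apply (5.2) to the first family and (5.3) to the second. Apply (5.3) also to the $\mu_i$ with $t_i<\sigma$, and (5.4) to the $\bar\mu_i$. For large $n$ this gives

$$
E\Big|\frac1{n'h}\sum_i\xi_i'\Big|^2\lesssim\frac{h/\delta^2}{T\delta^d}+\frac{(\beta+\varepsilon^{s+2})^2}{T}+\beta^2 .
$$

The hidden factor is $O(h^{-C\iota})$. By (5.1), the left side is $o(\delta^{2r}+1/(T\delta^d))$ if $\iota$ is small enough. The same then holds with $\xi_i$ in place of $\xi_i'$.

Finally, let $\omega=\sum_{i<n'}\sum_kw_k\mathbf 1_{(t_i,t_{i+k}]}$. Then

$$
\hat f_n(z)-f_T(z)-\frac1{n'h}\sum_i\xi_i=\int_0^T\!\!\int\Big(\frac{\omega(t)}{n'h}-\frac1T\Big)K_z(u)\,p(dt,du).
$$

By (3.2), $\int\omega=n'h$, and $\omega=1$ except on at most $2M$ sampling intervals, where it is bounded. The right side therefore has mean zero and variance $O(1/(nT\delta^d))$. This proves (3.3). Assertions (i) and (ii) follow from (3.1) and Minkowski's inequality. ∎

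### 5.2. The proof of Proposition 3.1

Put $\mu=h\delta^{-d-2}$, which is $o(\delta^{2r})$ by assumption. Condition on $X_{t_i}=x$, and let constants grow polynomially in $|x|$.

If there is no jump, $\xi_i\ne0$ requires an increment of size at least $c_0\delta$. This has probability $O((h/\delta^2)^k)$ for every $k$. Two or more jumps contribute $O(h^2\delta^{-d})$ to $E|\xi_i|$ and $O(h^2\delta^{-2d})$ to $E\xi_i^2$.

Given exactly one jump, with mark $Z$, the Lipschitz and growth conditions yield $Z_{i,1}=Z+e$ with $E|e|^2=O(h)$. Moreover,

$$
|\xi_i|\le C\delta^{-d-1}|e|\,\mathbf 1_{\{|Z-z|\le C\delta\}}+C\delta^{-d}\mathbf 1_{\{|e|>\delta\}}.
$$

The Cauchy–Schwarz and Markov inequalities now give conditional bounds $E|\xi_i|=O(h\sqrt\mu)$ and $E\xi_i^2=O(h\delta^{-d}\mu)$. Center $\xi_i$ at its conditional mean and sum, using the moments of $X$. We obtain $E|\hat f_n(z)-f_T(z)|^2=O(\mu+\mu/(T\delta^d))$ uniformly in $z$, and (3.1) completes the proof. ∎

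### 5.3. The proof of Theorem 3.2

We use the two-point bound (Tsybakov (2009), Theorem 2.2). If the laws of the observations under two models have Kullback–Leibler divergence at most one, then $\mathcal R_n(z,\mathcal C)\ge|f_1(z)-f_0(z)|^2/(16e)$.

Fix $A>0$ and put $\delta=AT^{-1/(2r+d)}$. In each case we construct two models whose divergence tends to zero and for which $|f_1(z)-f_0(z)|\ge\delta^r/C$, with $C$ independent of $A$. Letting $A\to\infty$ then proves the theorem.

*Case (i).* Here $\delta=o(\sqrt h)$. Take $f_0$ in the class with $\|f_0\|_{C^r}\le1/2$, equal to a positive constant near $z$. Let $f_1=f_0+\delta^r\psi((\cdot-z)/\delta)$. Here $\psi$ is smooth, supported in the unit ball and sufficiently small, with $\int\psi=0$ and $\psi(0)\ne0$.

Call a jump *inner* if its mark lies within $\sqrt h$ of $z$. We give the statistician all jump times, the information which jumps are inner, and the marks of the other jumps. These data have the same law under both models. We also reveal the marks of inner jumps that share a sampling interval with another inner jump. Their expected number is $O(Th^{1+d})$, and each contributes $O(\delta^{2r+d}h^{-d/2})$ to the divergence.

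The innovation $X_{t_{i+1}}-e^{-h}X_{t_i}$ equals a Gaussian vector plus $\sum e^{-(t_{i+1}-\tau)}Z_\tau$, where the sum runs over the jumps in the interval. So the only remaining information comes from intervals with exactly one inner jump. There we observe its mark plus $N(0,vI)$ noise, with a known $v\ge h/2$. By data processing we may take $v=h/2$.

Center at $z$ and rescale by $\sqrt h$. The density of this observation under $f_0$ is at least $C^{-1}e^{-(|y|+1)^2}$. The two densities differ by at most $C\delta^{r+d}h^{-d/2}e^{-(|y|-1)_+^2}$. Their $\chi^2$ divergence is thus $O(\delta^{2r+2d}h^{-d})$.

The expected number of such intervals is $O(Th^{d/2})$. The total divergence is therefore at most

$$
CT\delta^{2r+d}\big\{(\delta/\sqrt h)^d+h\big\}\to0 .
$$

*Case (ii).* Write $\mathbf e=(1,0,\dots,0)$. Let $\chi$ be smooth and compactly supported, with $\chi(0)=0$ and $\chi=1$ on $\{|u-\mathbf e|\le1/4\}$. Choose $0<\rho<1/4$ with $2\rho\|\nabla\chi\|_\infty\le1/2$. Let $\Xi$ be smooth and $\mathbb Z^d$-periodic, with $|\Xi|\le2\rho$ and $\Xi(x)=x$ for $|x|\le\rho$. Put

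$$
c(x,u)=u-\chi(u)\Xi(x).
$$

As a function of $u$ this is the identity minus a contraction, so A 3 holds uniformly in $x$.

Let $\mathcal C$ consist of the models with this $c$, with $x_0=0$ and $b=0$, with $\|a\|_{C^s}$ and $\|f\|_{C^r}$ below a large fixed constant, and with $f$ supported in $\{|u-\mathbf e|\le\rho\}$. If $x$ is within $\rho$ of a lattice point $\mathbf k$, then a jump with mark $u$ takes it to $\mathbf k+u$.

In model 1, let $f_1$ be a fixed smooth density equal to one near $\mathbf e$, and let

$$
a(t,x)=\varkappa'(t)V(x),\qquad\varkappa(t)=\delta^{r+1}\sin^2(\pi t/h),\qquad V(x)=\sum_{\mathbf k\in\mathbb Z^d}\psi\Big(\frac{x-\mathbf k}\delta\Big)\mathbf e .
$$

Here $\psi$ is smooth and supported in the unit ball, with $\partial_1\psi(0)=1$. The design condition gives $\delta^{r+1}=o(h^{s+1})$. Since also $r>s$,

$$
\|a\|_{C^s}\le C\delta^{r+1}\min(h,\delta)^{-s-1}\to0 .
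$$

Let $\varphi_v$ be the flow of $V$, and let $f^{(t)}$ be the density of the image of $f_1(u)\,du$ under $\varphi_{-\varkappa(t)}$. It equals $\det\nabla\varphi_{\varkappa(t)}$ on $\{|u-\mathbf e|\le\delta\}$ and $f_1$ elsewhere. After rescaling that ball by $\delta$, the map $\varphi_{\varkappa(t)}$ becomes the flow of $\psi\mathbf e$ at time $\delta^r\sin^2(\pi t/h)$. Hence

$$
f^{(t)}=f_1+\delta^r\psi_t((\cdot-\mathbf e)/\delta),
$$

where the $\psi_t$ are supported in the unit ball, have uniformly bounded derivatives of each order, and satisfy $\psi_t(0)=\sin^2(\pi t/h)+O(\delta^r)$.

In model 0, let $a=0$ and $f_0=h^{-1}\int_0^hf^{(t)}dt$. For large $n$ both models belong to $\mathcal C$. They have the same intensity $\lambda$, and $f_0(\mathbf e)-f_1(\mathbf e)\sim\delta^r/2$.

In both models the process stays within $\rho$ of the lattice. Consider a sampling interval that starts near $\mathbf k$, and reveal its number $\Lambda$ of jumps. Since $\varkappa$ vanishes at the sampling times, the state is unchanged if $\Lambda=0$. Otherwise the final state is $\mathbf k+(\Lambda-1)\mathbf e+Z'$. In model 0, $Z'$ has density $f_0/\lambda$. In model 1, given the last jump time $\tau$, it has density $f^{(\tau)}/\lambda$.

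If $\Lambda=1$, then $\tau$ is uniform and the two laws coincide. If $\Lambda\ge2$, the densities differ only on a ball of radius $\delta$. There they are bounded below and differ by $O(\delta^r)$. The total divergence is thus $O(nh^2\delta^{2r+d})=O(A^{2r+d}h)\to0$. ∎

## Appendix A

We prove Proposition 5.1. The model is $B$-bounded, and $O(\cdot)$ has the same meaning as $\lesssim$.

### A.1. Preliminaries

Shift time so that $t_i=0$. Let $E_x$ denote expectation given $X_0=x$, and let $\Lambda_t$ count the jumps in $(0,t]$. Time variables lie in $[0,Mh]$ unless otherwise stated, and $\langle\cdot,\cdot\rangle$ is the pairing in $L^2(dy)$.

We may assume that $a,b$ are smooth with bounded derivatives, provided our constants involve only their $C^s$ norms. Indeed, convolution with a probability density does not increase these norms. The corresponding solutions converge in probability, so (5.2)–(5.4) pass to the limit.

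Let $Y^{u,y}$ solve the equation without jumps, started from $y$ at time $u$. With $\Sigma=bb^*$, put

$$
\mathcal L_v=a(v,\cdot)\cdot\nabla+\tfrac12\Sigma(v,\cdot):\nabla^2-\lambda,\qquad P_{u,t}\phi(y)=e^{-\lambda(t-u)}E\phi(Y_t^{u,y}).
$$

For smooth $\phi$ with bounded derivatives, Kolmogorov's equations $\partial_uP_{u,t}\phi=-\mathcal L_uP_{u,t}\phi$ and $\partial_tP_{u,t}\phi=P_{u,t}\mathcal L_t\phi$ hold. Further, put

$$
\zeta(x,y)=c^{-1}(x,y-x),\qquad j(x,y)=f(\zeta(x,y))|\det\partial_y\zeta(x,y)|,\qquad J\phi(x)=\langle j(x,\cdot),\phi\rangle .
$$

The generator of $X$ is $\mathcal L_v+J$. We have $\|j\|_{C^r}\lesssim1$, and $j(x,y)=0$ unless $|x-y|\lesssim1$. Applying the compensation formula to the last jump gives

$$
E_x[\phi(X_t);\Lambda_t\ge1]=\int_0^tE_x\langle j(X_u,\cdot),P_{u,t}\phi\rangle\,du. \tag{A.1}
$$

**LEMMA A.1.** *(a) If $0\le t-u\le B^{-2}$ and $k\le s$, then $\|\nabla^kP_{u,t}\phi\|_\infty\lesssim\max_{i\le k}\|\nabla^i\phi\|_\infty$.*

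*(b) If $0\le t-u\le Mh$ and $\phi$ is supported in a ball $S$ of radius $\lesssim\delta$, then $\|\nabla^kP_{u,t}\phi\|_1\lesssim\delta^d\|\nabla^k\phi\|_\infty$ for $k=0,1$.*

**PROOF.** The derivatives of $y\mapsto Y_t^{u,y}$ solve the linear equations obtained by formal differentiation (Kunita (1990), Section 4.6). By the Burkholder and Gronwall inequalities and induction on the order, those of orders $1,\dots,s$ have moments $\lesssim1$. The exponential factor that arises is $e^{CB^2(t-u)}\le e^C$. The chain rule gives (a).

Next, $E|Y_t^{u,y}-y|^k\lesssim h^{k/2}$ for each fixed $k$, so

$$
P(Y_t^{u,y}\in S)\lesssim(1+\operatorname{dist}(y,S)/\sqrt h)^{-2d-2}.
$$

The square root of the right side has integral $\lesssim\delta^d$. The Cauchy–Schwarz inequality gives (b). ∎

*Negligible terms.* Let $N$ be an integer. A term is *negligible* if it is $\lesssim h^{-C_0}(h/\varepsilon^2)^N$, where $C_0$ depends only on $r,s,d$. Since $h/\varepsilon^2=h^{1-2\theta}$, we can fix $N=N(\theta,r,s,d)$ so large that negligible terms are absorbed by every error bound below.

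*The test function.* Put $g_x(y)=K_z(\zeta(x,y))$. Suppose first that $|z|\ge CB^C$, with $C$ large. Then $K_z$ vanishes on the support of $f$, and $g_x(X_t)\neq0$ requires more than $N$ jumps or a continuous displacement larger than one. This has probability $\lesssim h^N$, so (5.2)–(5.4) hold.

From now on, let $|z|\lesssim1$. Then $g_x$ is supported in a ball $S$ of radius between $\delta$ and $O(\delta)$, and $|\nabla^kg_x|\lesssim\delta^{-d-k}$ for $k=0,1$. Since $c(x,0)=0$, we have $|y-x|\gtrsim\delta$ whenever $g_x(y)\ne0$. By Markov's inequality,

$$
P_{0,t}|g_x|(x)\ \text{ and }\ P_{0,t}g_x^2(x)\ \text{ are negligible.} \tag{A.2}
$$

*Smoothing.* Write $\phi\in\mathcal O_\gamma$ if $\phi$ is smooth and $|\partial^\alpha\phi|\lesssim1+\varepsilon^{\gamma-|\alpha|}$ for all derivatives in its space variables, jointly if there are several. Only finitely many derivatives are ever used. We have

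$$
\partial\mathcal O_\gamma\subset\mathcal O_{\gamma-1},\qquad\varepsilon\mathcal O_{\gamma-1}\subset\mathcal O_\gamma,\qquad\mathcal O_{\gamma'}\cdot\mathcal O_\gamma\subset\mathcal O_\gamma\quad\text{if }\gamma'\ge\max(\gamma,0). \tag{A.3}
$$

To *smooth* a function means to convolve it in space, at scale $\varepsilon$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,m+s+1$ vanish. If $\|\phi\|_{C^\gamma}\lesssim1$ and $\gamma\le\max(r+1,s)$, the result lies in $\mathcal O_\gamma$ and differs from $\phi$ by $O(\varepsilon^\gamma)$.

Let $\tilde j\in\mathcal O_r$ be the smoothed $j$, and let $\tilde J$ be its integral operator. Let $\bar a,\bar\Sigma$ be the Taylor polynomials of $a,\Sigma$ in time, at $0$ and of degree $s-1$. Smooth them to obtain $\tilde a,\tilde\Sigma$, and define $\tilde{\mathcal L}_v$ with these coefficients and the same $\lambda$. The coefficient of $v^k$ lies in $\mathcal O_{s-k}$, so $\tilde a,\tilde\Sigma\in\mathcal O_s$.

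Every entry $R$ of $a-\tilde a$ or $\Sigma-\tilde\Sigma$ satisfies

$$
|\partial_{v,x}^\alpha R|\lesssim\varepsilon^{s-|\alpha|},\qquad|\alpha|\le s. \tag{A.4}
$$

To see this, write $a-\tilde a$ as the smoothing error of $a$ plus the smoothed version of $a-\bar a$, and use $|\partial_v^k(a-\bar a)|\lesssim h^{s-k}$. The same applies to $\Sigma$.

By (A.3), the operator $\varepsilon^2\tilde{\mathcal L}_v$ preserves $\mathcal O_\gamma$ for $0\le\gamma\le s+2$. Its formal adjoint $\varepsilon^2\tilde{\mathcal L}_v^*$ does so for $0\le\gamma\le s$, and $\tilde J$ does so for $0\le\gamma\le r$.

*Polynomial solutions.* Let $A_v$ be linear operators, polynomial in $v$, such that $\varepsilon^2A_v$ preserves a class $\mathcal V$ of the above kind. For $\phi\in\mathcal V$, put

$$
\phi_0=\phi,\qquad\phi_{k+1}(v)=\int_u^vA_w\phi_k(w)\,dw,\qquad\hat\phi=\sum_{k=0}^N\phi_k .
$$

Then $\phi_k\in(h/\varepsilon^2)^k\mathcal V$. So $\hat\phi$ lies in $\mathcal V$, is polynomial in $(u,v)$, and equals $\phi$ at $v=u$. The defect $\partial_v\hat\phi-A_v\hat\phi=-A_v\phi_N$ is negligible, as is its gradient. We call $\hat\phi$ the *polynomial solution* for $A$ with value $\phi$ at $u$.

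A function of ordered time variables in $[0,Mh]$ is *$\tau$-polynomial* if it differs by $O(\tau)$ from a polynomial whose degree is bounded in terms of $N$ and $s$ only.

The approximating polynomial can be chosen by interpolation at fixed multiples of $h$. This is linear in the function, so the property survives taking expectations. Also, the coefficients of a polynomial in the rescaled times $u/h,v/h,\dots$ are bounded linear combinations of its values. A polynomial with values in $\mathcal O_\gamma$ can therefore be treated one monomial at a time.

### A.2. After the last jump

**LEMMA A.2.** *Let $0\le\gamma\le s$, and let $F\in\mathcal O_\gamma$ be supported in a ball of radius $\lesssim1$. Let $F_{u,v}\in\mathcal O_\gamma$ be the polynomial solution for $\tilde{\mathcal L}^*$ with value $F$ at $u$. Then, for $u\le t$:*

*(a) $\langle F,P_{u,t}\phi\rangle=\langle F_{u,t},\phi\rangle+O(\varepsilon^{s+1}\|\phi\|_{C^1})$ for every $\phi\in C^1$;*

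*(b) $\langle F,P_{u,t}g_x\rangle=\langle F_{u,t},g_x\rangle+O(\varepsilon^s)$;*

*(c) $\langle F,P_{u,t}g_x\rangle$ is $\beta$-polynomial in $(u,t)$.*

**PROOF.** For smooth $\phi$, differentiate $v\mapsto\langle F_{u,v},P_{v,t}\phi\rangle$. Up to a negligible multiple of $\|\phi\|_\infty$, we get

$$
\langle F,P_{u,t}\phi\rangle=\langle F_{u,t},\phi\rangle+\int_u^t\langle F_{u,v},(\mathcal L_v-\tilde{\mathcal L}_v)P_{v,t}\phi\rangle\,dv. \tag{A.5}
$$

One integration by parts gives, for smooth $U$,

$$
\langle F_{u,v},(\mathcal L_v-\tilde{\mathcal L}_v)U\rangle=\langle\Theta,\nabla U\rangle,\qquad\Theta=(a-\tilde a)F_{u,v}-\tfrac12\operatorname{div}\{(\Sigma-\tilde\Sigma)F_{u,v}\}. \tag{A.6}
$$

By (A.4), $\|\Theta\|_\infty+\|\Theta\|_1\lesssim\varepsilon^{s-1}$. Lemma A.1(a) now gives (a). Lemma A.1(b) gives (b), because $h\varepsilon^{s-1}/\delta\le\varepsilon^s$. In both cases we pass from smooth to Lipschitz test functions by approximation.

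If $r\le s$, then (c) follows from (b). Let $r>s$, so that $r>1$. Smooth $\zeta(x,\cdot)$ to obtain $\tilde\zeta$. Let $\tilde g$ be $K_z(\tilde\zeta)$ times a smooth cut-off equal to one on $S$ and supported in the doubled ball. Then $|g_x-\tilde g|\lesssim\delta^{-d-1}\varepsilon^{r+1}$. By Lemma A.1(b), replacing $g_x$ by $\tilde g$ costs $O(\varepsilon^r)$. On the doubled ball $\tilde\zeta\in\mathcal O_2$, so the chain rule and $\varepsilon\le\delta$ give $\delta^{d+2}\tilde g\in\mathcal O_2$.

Let $\tilde g_{v,t}\in\delta^{-d-2}\mathcal O_2$ be the polynomial solution for $-\tilde{\mathcal L}$ with value $\tilde g$ at $t$. It is supported in the doubled ball, and

$$
P_{v,t}\tilde g-\tilde g_{v,t}=\int_v^tP_{v,w}\big[(\partial_w+\mathcal L_w)\tilde g_{w,t}\big]\,dw .
$$

The bracket is $(\mathcal L_w-\tilde{\mathcal L}_w)\tilde g_{w,t}$ plus a negligible defect. By (A.4), its gradient is $O(\varepsilon^{s-1}\delta^{-d-2})$. Lemma A.1(b) gives

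$$
\|\nabla(P_{v,t}\tilde g-\tilde g_{v,t})\|_1\lesssim h\varepsilon^{s-1}\delta^{-2}.
$$

By (A.6), the integral in (A.5) with $\phi=\tilde g$ therefore equals

$$
\int_u^t\langle F_{u,v},(\mathcal L_v-\tilde{\mathcal L}_v)\tilde g_{v,t}\rangle\,dv+O(h^2\varepsilon^{2s-2}\delta^{-2}).
$$

Replacing $a,\Sigma$ by $\bar a,\bar\Sigma$ turns the last integral into a polynomial in $(u,t)$, at a cost $O(h^{s+1}\delta^{-2})$. Both errors are $O(\varepsilon^{2s+2}\delta^{-2})$. ∎

### A.3. Before the last jump

Let $q_{v,u}(x',y)$ be the polynomial solution for $-\tilde{\mathcal L}-\tilde J$, acting on $x'$, with value $\tilde j(x',y)$ at $u$. It lies in $\mathcal O_{\min(r,s+2)}$ and vanishes unless $|x'-y|\lesssim1$. Put

$$
\mathcal E_u(x,y)=\int_0^uE_x\big[(\mathcal L_v-\tilde{\mathcal L}_v)q_{v,u}(X_v,y)\big]\,dv .
$$

**LEMMA A.3.** *In both $L^\infty(dy)$ and $L^1(dy)$,*

$$
E_xj(X_u,y)=q_{0,u}(x,y)+\mathcal E_u(x,y)+O(\varepsilon^r),\qquad\mathcal E_u(x,y)=O(\varepsilon^{\min(r,s+2)}).
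$$

*If $r>s+2$ and $\phi\in C^1$, then $v\mapsto E_x[\phi(X_v);\Lambda_v\ge1]$ is $\varepsilon^{s+1}\|\phi\|_{C^1}$-polynomial.*

**PROOF.** Apply Dynkin's formula to $q_{v,u}(X_v,y)$. The terms $j-\tilde j$ and $(J-\tilde J)q_{v,u}$ are $O(\varepsilon^r)$, and the defect is negligible. With $\gamma=\min(r,s+2)$, (A.4) gives

$$
|\mathcal E_u|\lesssim h\varepsilon^s(1+\varepsilon^{\gamma-2})\lesssim\varepsilon^\gamma .
$$

Each function of $y$ under the expectations is supported in a ball of radius $\lesssim1$, so the bounds also hold in $L^1(dy)$. For the last assertion, insert the expansion in (A.1) and apply Lemma A.2(a) to the coefficients of $q_{0,u}(x,\cdot)$. ∎

When $r>s+2$, this bound on $\mathcal E_u$ is not enough. The next three lemmas improve it by averaging over the starting point, and they assume $r>s+2$. Write $\bar E$ for expectation given $X_{-\sigma}$.

**LEMMA A.4.** *One can choose $\sigma\le B^{-2}$ with $1/\sigma\lesssim1$ so that the following holds. If $1\le k\le s$ and $\phi(v,x)$ is smooth with all derivatives up to order $k$ of size $O(1)$, then $v\mapsto\bar E\phi(v,X_v)$ is $h^k$-polynomial.*

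**PROOF.** For $1\le\vartheta\le1+Mh/\sigma\le2$, consider $u\mapsto X_{-\sigma+\vartheta u}$ on $[0,\sigma]$. Its drift is $\vartheta a(-\sigma+\vartheta u,x)$, its diffusion coefficient is $\sqrt\vartheta\,b(-\sigma+\vartheta u,x)$, and the jump part of its generator is $\vartheta(J-\lambda)$.

Regard $\vartheta$ as an extra state variable that does not move. The two coefficients have derivatives in $(\vartheta,x)$ up to order $s$ bounded by $CB$. Measure functions of $(\vartheta,x)$ by the supremum of their derivatives up to order $k$. By the proof of Lemma A.1(a), the transition operators of the diffusion part over times up to $B^{-2}$ have norm at most $Q=CB^C$. Since $r>s$, the same holds for $\vartheta(J-\lambda)$. We may take $Q\ge B$.

Expand the full transition operator in the perturbation series in $\vartheta(J-\lambda)$. The $i$th term has norm at most $Q^{2i+1}\sigma^i/i!$. With $\sigma=Q^{-2}$, the sum is $\lesssim1$.

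Apply this operator to $\phi((\vartheta-1)\sigma,x)$ and substitute $v=(\vartheta-1)\sigma$. The $k$th derivative of $v\mapsto\bar E\phi(v,X_v)$ is then $\lesssim\sigma^{-k}\lesssim1$. Taylor's formula completes the proof. ∎

**LEMMA A.5.** *Let $\phi\in\mathcal O_s$. There is an operator $\Phi_v=\sum_{|\alpha|<s}e_\alpha(v,x)\partial^\alpha$, polynomial in $v$ and with $e_\alpha\in\varepsilon^{2|\alpha|}\mathcal O_0$, such that*

$$
\phi\,P_{0,v}\psi=P_{0,v}\Phi_v\psi+O(\varepsilon^{2s})
$$

*for every smooth $\psi$ with $|\nabla^k\psi|\lesssim\varepsilon^{s-k}$, $0\le k\le s$.*

**PROOF.** Let $\mathcal V$ be the class of operators $\sum_{|\alpha|\le s}e_\alpha\partial^\alpha$ with $e_\alpha\in\varepsilon^{2|\alpha|}\mathcal O_{s-|\alpha|}$. By (A.3), these coefficient classes shrink as $|\alpha|$ grows. For $|\alpha|<s$, Leibniz's rule gives

$$
\begin{aligned}
[\tilde{\mathcal L}_v,e_\alpha\partial^\alpha]={}&\{(\tilde{\mathcal L}_v+\lambda)e_\alpha\}\partial^\alpha+(\tilde\Sigma\nabla e_\alpha)\cdot\nabla\partial^\alpha\\
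&-e_\alpha\sum_{0<\mu\le\alpha}\binom\alpha\mu\big(\partial^\mu\tilde a\cdot\nabla+\tfrac12\partial^\mu\tilde\Sigma:\nabla^2\big)\partial^{\alpha-\mu}.
\end{aligned} \tag{A.7}
$$

The first term lies in $\varepsilon^{-2}\mathcal V$. The others have order at most $|\alpha|+1$ and coefficients in $\varepsilon^{2|\alpha|}\mathcal O_{s-|\alpha|-1}$. Hence $\varepsilon^2[\tilde{\mathcal L}_v,\Phi]\in\mathcal V$ whenever $\Phi\in\mathcal V$ has order below $s$.

Let $A_v\Phi$ be $-[\tilde{\mathcal L}_v,\Phi]$ with its terms of order $s$ deleted. Let $\Phi_v$ be the polynomial solution for $A$ whose value at $0$ is multiplication by $\phi$. Then $\partial_w\Phi_w+[\tilde{\mathcal L}_w,\Phi_w]$ consists of negligible terms and of terms of order $s$ with coefficients $O(\varepsilon^{2s-2})$.

Put $U=P_{w,v}\psi$. Lemma A.1(a) gives $|\nabla^kU|\lesssim\varepsilon^{s-k}$ for $k\le s$. Now use (A.7) with $a-\tilde a$ and $\Sigma-\tilde\Sigma$ as coefficients. Each term has at most $|\alpha|+2$ derivatives in total. At most $s$ of them fall on $U$, and at most $s-1$ on these coefficients. Each derivative costs a factor $\varepsilon^{-1}$, so

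$$
[\mathcal L_w-\tilde{\mathcal L}_w,e_\alpha\partial^\alpha]U=O(\varepsilon^{s}\varepsilon^{2|\alpha|}\varepsilon^{s-|\alpha|-2})=O(\varepsilon^{2s-2}).
$$

Consequently,

$$
\frac d{dw}P_{0,w}\Phi_wP_{w,v}\psi=P_{0,w}\big(\partial_w\Phi_w+[\mathcal L_w,\Phi_w]\big)U=O(\varepsilon^{2s-2}).
$$

Integrate over $[0,v]$ and use $h\le\varepsilon^2$. ∎

**LEMMA A.6.** *If $R$ is smooth and satisfies (A.4), and $\|H\|_{C^s(\mathbb R^{2d})}\lesssim1$, then $v\mapsto\bar E[R(v,X_v)H(X_0,X_v)]$ is $\varepsilon^{2s}$-polynomial.*

**PROOF.** Smoothing $H$ costs $O(\varepsilon^{2s})$, so we may assume $H\in\mathcal O_s$. Expand $H(x,x')$ in its first argument around $x'$, up to degree $s-1$. Replace each monomial in $x-x'$ by a trigonometric polynomial with the same Taylor expansion to that degree. The addition formulas then give a finite sum

$$
H(x,x')=\sum_k\phi_k(x)H_k(x')+O(|x-x'|^s),
$$

with fixed trigonometric polynomials $\phi_k$ and with $H_k\in\mathcal O_0$. Each $RH_k$ satisfies (A.4).

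Let $\Phi^k_v$ correspond to $\phi_k$ in Lemma A.5, and put $\Gamma(v,\cdot)=\sum_k\Phi_v^k(R(v,\cdot)H_k)$. Since $E|Y_v^{0,x}-x|^s\lesssim\varepsilon^s$, that lemma gives

$$
E_x[R(v,X_v)H(x,X_v);\Lambda_v=0]=E_x[\Gamma(v,X_v);\Lambda_v=0]+O(\varepsilon^{2s}).
$$

With $\Gamma_x=RH(x,\cdot)-\Gamma$, it follows that

$$
E_x[R(v,X_v)H(x,X_v)]=E_x\Gamma(v,X_v)+E_x[\Gamma_x(v,X_v);\Lambda_v\ge1]+O(\varepsilon^{2s}). \tag{A.8}
$$

The function $\Gamma$ is a finite sum of terms

$$
(v/h)^i\,\varepsilon^{2|\alpha|}\,e\,\partial^\alpha(RH_k),\qquad|\alpha|<s,
$$

with $e\in\mathcal O_0$ independent of time. By (A.4), the derivatives of $e\,\partial^\alpha(RH_k)$ in time and space up to order $s-|\alpha|$ are $O(1)$. Since $\varepsilon^{2|\alpha|}h^{s-|\alpha|}\le\varepsilon^{2s}$, Lemma A.4 shows that $\bar E\Gamma(v,X_v)$ is $\varepsilon^{2s}$-polynomial.

The same bounds show that $v\mapsto\Gamma_x(v,x')$ is $\varepsilon^{2s}$-polynomial for each $x'$, and that $\|\Gamma_x(v,\cdot)\|_{C^1}\lesssim\varepsilon^{s-1}$. Replace $\Gamma_x$ by its interpolation polynomial in $v/h$, at a cost $O(\varepsilon^{2s})$. Its coefficients have $C^1$ norm $\lesssim\varepsilon^{s-1}$. By the last assertion of Lemma A.3, the second term on the right of (A.8) is $\varepsilon^{2s}$-polynomial, uniformly in $x$. Put $x=X_0$ and apply $\bar E$. ∎

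### A.4. The proof of Proposition 5.1

*The means.* Put $G_x(u,t)=E_x\langle j(X_u,\cdot),P_{u,t}g_x\rangle$. A change of variables shows that $G_x(0,0)=\int K_zf$ for every $x$. By (A.1), (A.2) and (3.2), up to a negligible term,

$$
E_x\xi_i=\sum_{k=1}^Mw_k\int_0^{kh}G_x(u,kh)\,du-hG_x(0,0). \tag{A.9}
$$

By (3.2), the right side vanishes when $G_x$ is replaced by a polynomial of degree below $M$. Choose $M_0$ larger than the degrees of all the polynomials used in this proof; these depend only on $N$ and $s$. Then the right side of (A.9) is $O(h\tau)$ for any $\tau$-polynomial function.

Since $\|P_{u,t}g_x\|_1\lesssim1$, Lemma A.3 gives

$$
G_x(u,t)=\langle q_{0,u}(x,\cdot),P_{u,t}g_x\rangle+\langle\mathcal E_u(x,\cdot),P_{u,t}g_x\rangle+O(\varepsilon^r).
$$

The first term is $\beta$-polynomial by Lemma A.2(c). The second is $O(\varepsilon^r+\varepsilon^{s+2})$. This proves (5.3). If $r\le s+2$, it also proves (5.4), with $\sigma=B^{-2}$.

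Let $r>s+2$, so that $q_{v,u}\in\mathcal O_{s+2}$. Then $(\mathcal L_v-\tilde{\mathcal L}_v)q_{v,u}(x',y)$ is a finite sum of monomials in $(u/h,v/h)$ times products $R(v,x')F(x',y)$. Here $R$ satisfies (A.4), and $F\in\mathcal O_s$ vanishes unless $|x'-y|\lesssim1$.

Apply Lemma A.2(b) in the variable $y$. The polynomial solution $F_{u,t}$ lies in $\mathcal O_s$ jointly in $(x',y)$, and

$$
\langle F(x',\cdot),P_{u,t}g_x\rangle=\int F_{u,t}(x',x+c(x,z'))\,|\det\partial_{z'}c(x,z')|\,K_z(z')\,dz'+O(\varepsilon^s).
$$

After multiplication by $R$, the error is $O(\varepsilon^{2s})$. The integral is a polynomial in $(u/h,t/h)$ whose coefficients $H(x,x')$ have $C^s$ norm $\lesssim1$.

Lemma A.6 and integration over $v\in[0,u]$ now show that

$$
\bar E\langle\mathcal E_u(X_0,\cdot),P_{u,t}g_{X_0}\rangle\quad\text{is }h\varepsilon^{2s}\text{-polynomial}.
$$

Since $h\varepsilon^{2s}\le\beta$, the function $\bar EG_{X_0}(u,t)$ is $\beta$-polynomial. Applying $\bar E$ to (A.9) gives (5.4).

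*The second moment.* Fix $t\le Mh$, and let $Z_1,Z_2,\dots$ be the successive marks. It suffices to bound the second moment of $g_x(X_t)-\sum_{k\le\Lambda_t}K_z(Z_k)$. The event $\Lambda_t=0$ contributes a negligible amount by (A.2).

For $\Lambda_t\ge2$, insert $\mathbf 1_{\{\Lambda_u\ge1\}}$ in (A.1) and use Lemma A.1(b). This gives $E_x[g_x(X_t)^2;\Lambda_t\ge2]\lesssim h^2\delta^{-d}$. The squared sum of the $K_z(Z_k)$ contributes at most $2\lambda t^2\int K_z^2f\lesssim h^2\delta^{-d}$.

For $\Lambda_t=1$, put $y=x+c(x,Z_1)$, so that $K_z(Z_1)=g_x(y)$. On this event, $y$ has a sub-probability density bounded by $t\,j(x,\cdot)\lesssim h$. Given the time and the mark of the jump, $e=X_t-y$ satisfies $E|e|^k\lesssim h^{k/2}$ for each fixed $k$. Moreover,

$$
|g_x(y+e)-g_x(y)|\lesssim\delta^{-d-1}|e|\,\mathbf 1_{\{|e|\ge\operatorname{dist}(y,S)\}}.
$$

The contribution of this event is therefore

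$$
\lesssim h\,\delta^{-2d-2}\int h\,\big(1+\operatorname{dist}(y,S)/\sqrt h\big)^{-d-1}dy\lesssim h^2\delta^{-d-2}.
$$

This proves (5.2). ∎
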